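# Exponential Regulation under Unknown Dry Friction: Linear Periodic Joint Feedback for Knuckle Boom Cranes and a Class of Underactuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crane controller that measures only the joints can damp the payload swing because the swing moves the joints. Any amount of dry friction disables this mechanism: the joints stick and small swings last forever. We show that a linear, time-periodic joint controller restores it. The controller adds to a PID loop a smooth dither of fixed frequency whose amplitude adapts. It needs only bounds on the masses and on the friction. The friction may combine sticking, a Lipschitz Stribeck curve, a constant asymmetry, and breakaway levels that are Lipschitz functions of the configuration and of the swing. For sufficiently large but finite gains and frequency, the position error and the swing of a knuckle boom crane with a rigid cable converge to zero exponentially. The initial energy must be too small to raise the cable to the horizontal, and the boom and jib must not both be horizontal at the target. The proof covers a class of underactuated mechanical systems whose internal motion is observable from the force it exerts on the locked joints. We also show that a joint controller which works for an open range of friction levels must move the crane even when it starts at rest.

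## 1. Introduction

A crane has to bring its load to a given place and leave it there without swing. The swing angles are not actuated, and on many machines they are not measured either. Ambrosino and Garone (2021) derived a six-degree-of-freedom model of the knuckle boom crane and showed that proportional-derivative (PD) control of its four joints, with gravity compensation, also removes the swing. Results of the same kind are known for another crane (Kiss et al., 2001) and for robots with elastic joints (Tomei, 1991).

These results rely on the joints yielding to arbitrarily small forces. Real slewing rings, cylinders and winches have dry friction. A swing whose reaction stays below the breakaway level does not move the joints, so it is neither damped nor detected. Friction compensation driven by the measured velocity or position error does not help, because both signals are zero. This paper asks whether joint measurements still suffice when the friction is present and unknown.

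Dry friction has been studied mostly for fully actuated systems (Armstrong-Hélouvry et al., 1994). For a single mass with Coulomb friction, PID control gives global asymptotic stability (Bisoffi et al., 2018). The convergence is not exponential, and the Stribeck effect can turn it into hunting. Reset laws (Bisoffi et al., 2020; Beerens et al., 2022) and impulsive laws (van de Wouw & Leine, 2012) address these defects. In these works the variable to be regulated is measured.

For underactuated systems with dry friction, Martinez et al. (2008) use sliding modes and state feedback. Anti-swing designs for articulated cranes often add a camera (Tysse et al., 2020; Ebmer et al., 2026). Taki and Umemoto (2026) estimate and damp the swing without payload parameters, but on a multirotor, which has no sticking joints.

Dither is a classical remedy for friction (Zames & Shneydor, 1976; Pervozvanski & Canudas-de-Wit, 2002; Iannelli et al., 2006), as are the pulses of Hägglund (2002). The usual averaging analysis gives an approximation, or convergence to a neighbourhood of the target. We update the dither amplitude by the standard passivity-based adaptation law (Slotine & Li, 1987; Sadegh & Horowitz, 1990), to which we add a positive ramp. The main new step is an estimate that converts this ramp into a strict decrease of the energy of the unmeasured motion. We know of no earlier proof of exact convergence for an undamped underactuated system with unknown sticking friction and joint measurements only.

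The contributions are the following.

1. We prove that a joint controller which leaves a resting crane at rest fails for all larger friction levels (Theorem 3.2).
2. We give a decentralised linear periodic controller that achieves exponential regulation of the nonlinear model on an energy sublevel set, with uncertain masses and friction (Theorem 4.1). It requires large gains and an observability condition. For the crane, this condition excludes only targets with both links horizontal.
3. For a known crane with constant symmetric breakaway levels, we prove asymptotic convergence on an energy sublevel set without large gains (Theorem 4.3). This covers every target. The derivative gains need only exceed the Stribeck slope.

Section 2 presents the model. Section 3 states the objective, the assumptions and the obstruction. Section 4 contains the design and its analysis, and Section 5 gives examples.

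## 2. Dynamic Model

We use the Lagrangian of Ambrosino and Garone (2021), with rigid links, a rigid massless cable and a point payload of mass $m$. The boom and the jib have lengths $l_b,l_j$ and masses $m_b,m_j$. The joint vector $x=(\alpha,\beta,\gamma,d)$ collects the slew angle, the two luff angles and the cable length. The swing angles are $\theta=(\theta_1,\theta_2)$. We write $q=(x,\theta)$ and $v=\dot x$. The model is defined on $\mathcal X\times\Theta$, where

$$\mathcal X=\{|\beta|<\tfrac\pi2,\ |\gamma|<\tfrac\pi2,\ d>0\},\qquad \Theta=(-\tfrac\pi2,\tfrac\pi2)^2 .$$

Let $e_r,e_t,e_3$ be the radial, tangential and upward unit vectors, and let $\rho=l_b\cos\beta+l_j\cos\gamma>0$. The payload is at

$$\rho e_r+(l_b\sin\beta+l_j\sin\gamma)e_3+d\,n,\qquad n=\sin\theta_2\,e_r+\cos\theta_2\sin\theta_1\,e_t-\cos\theta_1\cos\theta_2\,e_3 . \tag{1}$$

With joint inputs $u$ and friction forces $\varphi$, the Euler–Lagrange equations are

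$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla U(q)=\begin{bmatrix}u-\varphi\\0\end{bmatrix},\qquad U(q)=H(x)+U_0(q), \tag{2}$$

where

$$\begin{aligned}H&=gl_b\left(m+\tfrac12m_b+m_j\right)\sin\beta+gl_j\left(m+\tfrac12m_j\right)\sin\gamma-mgd,\\ U_0&=mgd\,(1-\cos\theta_1\cos\theta_2).\end{aligned} \tag{3}$$

Most of the analysis applies to any system (2), in any dimension, with the following structure:

- $M$ is smooth and positive definite on an open set $\mathcal X\times\Theta$ with $0\in\Theta$;
- $U_0$ is smooth and nonnegative, and $U_0(x,0)=0$;
- $H$ is smooth on the whole joint space, with bounded first and second derivatives.

We use the energy

$$E=\tfrac12\dot q^TM(q)\dot q+U_0(q). \tag{4}$$

Partition $M$ according to $(x,\theta)$ and put

$$p=M_{\theta x}v+M_{\theta\theta}\dot\theta,\qquad y=(\theta,p),\qquad \bar M=M_{xx}-M_{x\theta}M_{\theta\theta}^{-1}M_{\theta x}.$$

We call $y$ the swing state. The friction in joint $i$ is

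$$\varphi_i=b_i+F_i(t,x,y)\,\nu_i+\psi_i,\qquad \nu_i\in\operatorname{Sign}(v_i),\qquad |\psi|\le L_v|v|. \tag{5}$$

Here $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}(0)=[-1,1]$. A joint at rest therefore resists any force in $[b_i-F_i,b_i+F_i]$. The constant $b_i$ is the asymmetry and $F_i\ge0$ is the breakaway level. The term $\psi$ includes viscous friction and any Lipschitz Stribeck curve.

Solutions are absolutely continuous, with $\nu$ and $\psi$ measurable. The closed loops of Section 4 are upper semicontinuous differential inclusions with compact convex values. Their solutions exist locally and can be continued while they stay in a compact set (Filippov, 1988). Our convergence statements concern every maximal solution, so uniqueness is not needed.

Two properties of (2) will be used.

**Property 1.** Along every solution,

$$\dot E=v\cdot\big(u-\varphi-\nabla H(x)\big). \tag{6}$$

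**Property 2.** There are smooth maps $f,h$, with $f(x,0)=0$ and $h(x,0)=0$, such that

$$\dot y=f(x,y)+O(|v|),\qquad \frac{d}{dt}(\bar Mv)=h(x,y)-\nabla H(x)+u-\varphi+O(|v|). \tag{7}$$

The remainders are uniform on compact sets and do not involve $u$ or $\varphi$.

Property 1 is the power balance. For Property 2, note that $\dot\theta$ and $\dot p$ are smooth functions of $(x,y,v)$, because no input acts on $\theta$. The momentum conjugate to $x$ is $\bar Mv+M_{x\theta}M_{\theta\theta}^{-1}p$, and the derivative of its second term is again a smooth function of $(x,y,v)$. Setting $v=0$ in these functions defines $f$ and $h$. Both vanish at $y=0$ because $\nabla U_0(x,0)=0$.

A *locked motion* is a solution of $\dot y=f(x,y)$ with $x$ constant. It conserves $E$, and $h(x,y)$ is the force that it exerts on the joints. The kinetic energy equals $\frac12v^T\bar Mv+\frac12p^TM_{\theta\theta}^{-1}p$, so setting $v=0$ at fixed $(x,y)$ does not increase $E$.

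## 3. Control objective

A *joint controller* is a causal map from the history of $(x,v)$ to $u$. Given a target $x_d$, we seek a joint controller such that

$$\lim_{t\to\infty}\big(x(t),\theta(t),\dot q(t)\big)=(x_d,0,0). \tag{8}$$

The functions $M$ and $U$ may depend smoothly on an unknown parameter in a known compact set. We omit this parameter from the notation. All bounds and compactness statements are understood jointly with it.

**Assumption 1 (operating region).** We are given a compact convex set $\mathcal C\ni x_d$ and numbers $\delta,\bar E>0$. The closed $2\delta$-neighbourhood $\mathcal C'$ of $\mathcal C$ lies in $\mathcal X$. The set $\mathcal K=\{(q,\dot q):x\in\mathcal C',\ E\le\bar E\}$ is compact, and on it $U_0\ge c|\theta|^2$ for some $c>0$.

**Assumption 2 (observability of locked motions).**

(a) If $h$ is constant on $[0,1]$ along a locked motion in $\mathcal K$, then $y\equiv0$.

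(b) If $\dot y=\partial_yf(x_d,0)y$ and $\partial_yh(x_d,0)y$ is constant on $[0,1]$, then $y\equiv0$.

**Assumption 3 (friction bounds).** The bound $L_v$ in (5) is known. So is a number $L$ such that $|b|\le L$, $0\le F_i\le L$, and each $F_i$ is $L$-Lipschitz in $(x,y)$.

Assumption 2(a) is the condition behind the LaSalle argument for frictionless PD control. Part (b) is its linearised version.

**Proposition 3.1.** *Let the masses and inertias of the crane range over a compact set of positive values. Let $\mathcal C\ni x_d$ be compact and convex, with $\mathcal C'\subset\mathcal X$. If $\bar E<mgd$ for all admissible $m$ and all $x\in\mathcal C'$, then Assumptions 1 and 2(a) hold. Assumption 2(b) holds if $(\beta_d,\gamma_d)\ne(0,0)$.*

*Proof.* On $\mathcal K$ we have $\cos\theta_1\cos\theta_2\ge1-\bar E/(mgd)$, which is bounded away from zero. Together with (3), this gives Assumption 1.

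Let $N$ be the cable tension. By (1) and d'Alembert's principle, along a locked motion

$$\begin{aligned}h_1&=\rho Nn_t, & h_2&=l_b\big(-Nn_r\sin\beta+(Nn_3+mg)\cos\beta\big),\\ h_4&=N-mg, & h_3&=l_j\big(-Nn_r\sin\gamma+(Nn_3+mg)\cos\gamma\big).\end{aligned} \tag{9}$$

Suppose that $h$ is constant on $[0,1]$. Then $N$ is constant. It is not zero, since a freely falling point cannot remain on a fixed sphere. Hence $n_t$ and $-n_r\sin\beta+n_3\cos\beta$ are constant. These two independent linear conditions leave at most two unit vectors, so $n$ is constant. The payload is then at rest, which forces $Nn=-mge_3$ and $y=0$.

The linearised locked motion is $\ddot\theta=-(g/d_d)\theta$. The linear part of $h$ is

$$mg\,(\rho\theta_1,\ -l_b\sin\beta_d\,\theta_2,\ -l_j\sin\gamma_d\,\theta_2,\ 0).$$

If this is constant and $(\beta_d,\gamma_d)\neq(0,0)$, then $\theta$ is constant, and therefore zero. ∎

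The next result shows what a successful controller has to do.

**Theorem 3.2.** *Let Assumption 1 hold, let the levels $F_i\ge 0$ be constant, and put $\bar u=\nabla H(x_d)+b$.*

*(i) Suppose that a joint controller keeps the system at rest at $x_d$ when it starts there. Replace the levels by any $F_i'>F_i$. Then every sufficiently small initial swing, with $x(0)=x_d$ and $v(0)=0$, gives a solution on which the joints never move and $E$ is constant.*

*(ii) If a solution satisfies (8) and $\limsup_{t\to\infty}|u_i-\bar u_i|<F_i$ for every $i$, then it is exactly at rest after a finite time.*

*Proof.* (i) Let $u(t)$ be the response of the controller to the constant measurement $(x_d,0)$. By (5) and (7), $|u_i-\bar u_i|\le F_i$ almost everywhere. A locked motion of small energy has $|h_i|\le F_i'-F_i$ for all time. Thus $\varphi=b+h+u-\bar u$ is an admissible friction force for the levels $F'$, and it keeps the joints at rest. The controller receives the same constant measurement, so this locked motion solves the closed loop.

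(ii) By (5), (7) and (8), there is $c>0$ such that, for large $t$,

$$\frac{d}{dt}\left(\tfrac12v^T\bar Mv\right)=v\cdot(u-\bar u)-\sum_iF_i|v_i|+o(1)|v|\le-c|v| .$$

Hence $v$ vanishes after a finite time. From then on $E$ is constant, and by (8) it is zero. ∎

Part (i), with $F=0$ and $b=0$, shows that PD or PID control with gravity compensation fails for all positive breakaway levels. It also shows that a controller which works for an open range of levels must move a crane that starts at rest. By part (ii), a controller must either cancel the swing exactly in finite time or keep returning to a breakaway level, which it does not know.

## 4. Control design and stability analysis

The idea is to raise the amplitude of an oscillating input until the joint slips, and to let each slip lower the amplitude again. The joint then works at the edge of sticking. It breaks away first in the direction in which the swing pushes it, and such a slip takes energy from the swing.

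Fix a smooth $1$-periodic function $\sigma$ with $|\sigma|\le1$, equal to $1$ on some interval and to $-1$ on another. We look for an input

$$u=-k_p(x-\xi)-k_dv+A\,\sigma(\omega t),$$

where the vectors $\xi$ and $A$ are controller states and $k_p\ge4\sup\|\nabla^2H\|$.

Gravity and friction asymmetry displace the equilibrium from $\xi$ to the point $s$ defined by

$$\xi=s+\big(\nabla H(s)+b\big)/k_p . \tag{10}$$

The right side is the identity plus a map with Lipschitz constant at most $1/4$. Hence $s$ is a smooth function of $\xi$, and $|\dot s|\le\frac43|\dot\xi|$. The point $s$ is used only in the analysis. Define

$$P(x,s)=H(x)-H(s)-\nabla H(s)\cdot(x-s)+\tfrac12k_p|x-s|^2 .$$

Then

$$\tfrac38k_p|x-s|^2\le P\le\tfrac58k_p|x-s|^2,\qquad |\partial_sP|\le\tfrac54k_p|x-s| . \tag{11}$$

Let $a=A-F(t,x,y)$ be the amplitude error. By (5), (6) and (10),

$$\frac{d}{dt}(E+P)=-k_d|v|^2-v\cdot\psi+\sigma\,a\cdot v-\sum_iF_i\big(|v_i|-\sigma v_i\big)+\partial_sP\cdot\dot s . \tag{12}$$

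The sum is nonnegative because $|\sigma|\le1$. We put $\lambda=\omega^{-2}$ and take the Lyapunov function candidate

$$W=E+P+\tfrac12\lambda|a|^2 . \tag{13}$$

The term $\sigma\,a\cdot v$ is cancelled by the control law

$$\boxed{\begin{aligned}u_i&=-k_p(x_i-\xi_i)-k_dv_i+A_i\,\sigma(\omega t),\\ \dot\xi_i&=-3\lambda\,(x_i-x_{d,i}),\\ \dot A_i&=r(t)-\omega^2\sigma(\omega t)\,v_i ,\end{aligned}} \tag{14}$$

where $r(t)>0$ is the ramp rate. Each joint uses only its own measurements. Writing $\dot F_i$ for the derivative of $F_i$ along the solution, we obtain

$$\dot W\le-(k_d-L_v)|v|^2+\lambda\sum_i(r-\dot F_i)\,a_i+\partial_sP\cdot\dot s . \tag{15}$$

Finally, put $z=(x-s,y)$ and define the net force on the locked joints,

$$\tau=h(x,y)-\partial_xP(x,s). \tag{16}$$

The joint equations in (7) become

$$\frac{d}{dt}(\bar Mv)_i=\tau_i+A_i\sigma-F_i\nu_i-k_dv_i+O(|v|). \tag{17}$$

The middle term of (15) has no obvious sign. However, (17) says that a joint can remain nearly at rest through both plateaus of $\sigma$ only if $a_i\le-|\tau_i|$, approximately. This makes the middle term negative and leads to the main result.

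**Theorem 4.1.** *Let Assumptions 1–3 hold and let $0\le E_0<\bar E$. For every sufficiently large $k_p$ there are constants $\Gamma_*,C_*$ with the following property. Choose the parameters and a $C^1$ ramp rate so that*

$$\Gamma\ge\Gamma_*,\qquad \Gamma^2\le k_d\le\omega,\qquad r(0)=\Gamma,\qquad -\lambda r\le\dot r\le0 . \tag{18}$$

*Suppose that any explicit time dependence of the levels is Lipschitz, with $|\partial_tF_i|\le r(t)/4$. Consider any maximal solution of (2), (5), (14) with*

$$x(0)\in\mathcal C,\qquad E(0)\le E_0,\qquad \xi(0)=x(0),\qquad A(0)=0 .$$

*It exists for all $t\ge0$, has $(q,\dot q)\in\mathcal K$, and satisfies*

$$|x-x_d|+|\theta|+|\dot q|+\frac{|A-F|}{\omega}\le C_*\left(e^{-\lambda t}+\frac{\Gamma\,r(t)}{k_d}\right). \tag{19}$$

*The input is bounded and Lipschitz in time. The threshold for $k_p$ and the constants $\Gamma_*,C_*$ are common to all admissible plants and friction laws. In particular:*

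*(i) If the levels do not depend explicitly on time and $r=\Gamma e^{-\lambda t}$, the left side of (19) is at most $2C_*e^{-\lambda t}$. Thus (8) holds exponentially, and $A$ converges to the breakaway levels at the target.*

*(ii) If $r\equiv\Gamma$, the levels may drift at any rate up to $\Gamma/4$. The ultimate error is at most $C_*\Gamma^2/k_d$, which can be made arbitrarily small.*

In case (i), $r$ is generated by $\dot r=-\lambda r$. The whole controller is then a linear time-periodic system driven by $x-x_d$ and $v$.

The proof needs a quantitative form of Assumption 2.

**Lemma 4.2.** *Fix $k_p>0$ with $k_p\ge4\sup\|\nabla^2H\|$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every locked motion in $\mathcal K$ and every constant $s\in\mathcal C'$,*

$$|z(0)|\le C_\varepsilon\int_0^1|\tau|\,dt+\varepsilon|s-x_d| . \tag{20}$$

*Proof.* Otherwise there is a sequence with

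$$|z_k(0)|>k\int_0^1|\tau_k|\,dt+\varepsilon|s_k-x_d| .$$

Pass to a subsequence along which the initial states, $s_k$ and the plant parameters converge. The limit motion has $\tau\equiv0$, so $h$ is constant along it. Assumption 2(a) gives $y\equiv0$. Then $\partial_xP=0$, and strict convexity of $P$ in $x$ gives $x=s$. Hence $z_k(0)\to0$, and the displayed inequality gives $s_k\to x_d$.

Along a further subsequence, $z_k/|z_k(0)|$ converges uniformly on $[0,1]$ to a pair $(\hat x,\hat y)$ whose initial value has norm one. Here $\hat x$ is constant. Since $f(x,0)=0$ and $h(x,0)=0$ for all $x$,

$$\dot{\hat y}=\partial_yf(x_d,0)\hat y,\qquad \partial_yh(x_d,0)\hat y=\big(\nabla^2H(x_d)+k_pI\big)\hat x .$$

Assumption 2(b) gives $\hat y=0$, and then $\hat x=0$. This is a contradiction. ∎

*Proof of Theorem 4.1.* Put $E_1=(E_0+\bar E)/2$ and $G=\sup|\nabla H|+L$. Take $k_p\ge4\sup\|\nabla^2H\|$ so large that

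$$\sqrt{\frac{8\bar E}{3k_p}}+\frac G{k_p}\le\delta,\qquad \frac{5G^2}{8k_p}\le\frac{E_1-E_0}{2}. \tag{21}$$

Below, $c$ and $C$ are positive constants that may depend on $k_p$, $\sigma$, $E_0$ and the data of Assumptions 1–3. They do not depend on $\Gamma,k_d,\omega,r$ or the solution. We enlarge $\Gamma_*$ finitely many times. To begin with, we require $\Gamma_*\ge2$ and $\Gamma_*^2\ge2L_v$.

Initially $|x-s|\le G/k_p$ and $|a_i|\le L$. By (11), (13) and (21), $W(0)\le E_1$ for large $\Gamma_*$. Define the envelope

$$R(t)=\sqrt{E_1}\,\max\left\{e^{-\lambda t},\ \Gamma r(t)/k_d\right\}.$$

By (18), $R(0)^2=E_1$, the function $R$ is nonincreasing, and $e^{\lambda t}R$ is nondecreasing. Since $r\ge\Gamma e^{-\lambda t}$ and $\Gamma^2\le k_d\le\omega$, we also have

$$r\ge c\,\Gamma R,\qquad \frac r\omega\le\frac r{k_d}\le\frac{CR}{\Gamma}. \tag{22}$$

Let $t_*>0$ be the supremum of the times up to which the solution exists and $W\le(\bar E/E_1)R^2$.

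*Step 1: bounds on $[0,t_*)$.* On this interval $W\le\bar E$, so (10), (11) and (21) give $|x-\xi|\le\delta$. By (14),

$$\xi(t)=e^{-3\lambda t}\xi(0)+3\lambda\int_0^te^{-3\lambda(t-t')}\big(x_d+\xi(t')-x(t')\big)\,dt' .$$

This is a convex combination of points within $\delta$ of $\mathcal C$. Hence $\xi$ stays within $\delta$ of $\mathcal C$, and $x,s\in\mathcal C'$. Thus $(q,\dot q)\in\mathcal K$ and the controller states are bounded. If $t_*$ is finite, the solution therefore continues beyond $t_*$, and $W(t_*)=(\bar E/E_1)R(t_*)^2$.

On $\mathcal K$, the quantity $E+P$ is bounded above and below by positive multiples of $|z|^2+|v|^2$. Therefore $|z|+|v|\le CR$.

Let $\xi_d$ be the value of (10) at $s=x_d$, and put $\eta=\xi-\xi_d$. Then

$$|\eta-(s-x_d)|\le\tfrac14|s-x_d|\le\tfrac13|\eta| .$$

The second equation of (14) now gives $\frac{d}{dt}|\eta|\le-2\lambda|\eta|+C\lambda R$. We integrate this, using $|\eta(0)|\le C$ and $R(t')\le e^{\lambda(t-t')}R(t)$ for $t'\le t$, and obtain $|\eta|\le CR$. In summary,

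$$|z|+|v|+|s-x_d|+|x-x_d|\le CR,\qquad |\dot s|\le C\lambda R,\qquad |a|\le C\omega R . \tag{23}$$

By (7), $|\dot y|\le CR$. Hence $|\dot\tau|\le CR$ and $|\dot F_i|\le r/4+CR$. By (22), for large $\Gamma_*$,

$$\tfrac12r\le r-\dot F_i\le\tfrac32r . \tag{24}$$

Substituting these bounds into (15) shows that $W$ can grow only slowly:

$$\dot W\le C\frac r\omega R+C\lambda R^2\le\frac{CR^2}{\Gamma}. \tag{25}$$

*Step 2: one period of the dither.* Consider a window $J=[j,j+1]\subset[0,t_*)$, and write $R_j=R(j)$ and $r_j=r(j)$. Split $J$ into $\lfloor\omega\rfloor$ equal intervals, and let $I$ be one of them. Its length lies between $1/\omega$ and $2/\omega$.

For either sign, $I$ contains an interval of length at least $c/\omega$ on which $\sigma(\omega t)=\pm1$. Choose a smooth $\chi\ge0$ supported in that interval, with

$$\int\chi=1,\qquad \chi\le C\omega,\qquad |\dot\chi|\le C\omega^2 .$$

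Multiply (17) by $\pm\chi$ and integrate by parts. Since $A_i\mp F_i\nu_i\ge a_i$ and $k_d\le\omega$, we get

$$\int\chi\,(a_i\pm\tau_i)\,dt\le C\omega^2\int_I|v|\,dt .$$

By (14) and (24), the oscillation of $a_i$ on $I$ is at most $3r_j/\omega+\omega^2\int_I|v|$. That of $\tau_i$ is at most $CR_j/\omega$. Using both signs and (22), we conclude that for every $t\in I$ and every $i$,

$$a_i(t)+|\tau_i(t)|\le\Delta(t):=C\omega^2\int_I|v|\,dt'+\frac{CR_j}{\Gamma}. \tag{26}$$

Summing over the intervals $I$ gives

$$\int_J\Delta\le C\omega\int_J|v|+\frac{CR_j}{\Gamma}. \tag{27}$$

From (26) we have $\Delta-a_i\ge|\tau_i|\ge0$. We also have $\Delta-a_i\ge|a_i|-\Delta$, as one sees by treating the two signs of $a_i$ separately. On $J$, (24) gives $r_j/4\le r-\dot F_i\le3r_j/2$. Writing $a_i=\Delta-(\Delta-a_i)$, we obtain

$$(r-\dot F_i)\,a_i\le2r_j\Delta-\tfrac18r_j\big(|\tau_i|+|a_i|\big). \tag{28}$$

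*Step 3: energy that persists is visible at the joints.* Suppose that $W\ge R_j^2/4$ throughout $J$. We claim that

$$\int_J\big(|\tau|+|a|+|v|\big)\ge cR_j . \tag{29}$$

Compare the solution with the locked motion that starts from $(x(j),y(j))$, with $s$ frozen at $s(j)$. This locked motion stays in $\mathcal K$. By (7) and Gronwall's inequality, the two values of $z$, and the two values of $\tau$, differ on $J$ by at most $C\int_J(|v|+|\dot s|)$. Along the locked motion, $|z|\le C|z(j)|$. Lemma 4.2 and (23) therefore give

$$\sup_J|z|\le C_\varepsilon'\int_J\big(|\tau|+|v|\big)+C_\varepsilon'\lambda R_j+C\varepsilon R_j ,$$

with $C$ independent of $\varepsilon$. On the other hand,

$$\tfrac12R_j\le\int_J\sqrt W\le C\sup_J|z|+C\int_J\big(|v|+|a|\big).$$

First fix $\varepsilon$ small. Then take $\Gamma_*$ large, which makes $\lambda\le\Gamma^{-4}$ small. The two terms proportional to $R_j$ can then be absorbed on the left, and (29) follows.

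*Step 4: strict decrease.* Under the hypothesis of Step 3, integrate (15) over $J$. Using (23) and (27)–(29), we find

$$W(j+1)-W(j)\le-\frac{k_d}2\int_J|v|^2+\lambda r_j\left(-cR_j+C\omega\int_J|v|+\frac{CR_j}\Gamma\right)+C\lambda R_j^2 .$$

Young's inequality, the identity $\lambda\omega^2=1$ and (22) give

$$C\lambda r_j\omega\int_J|v|\le\frac{k_d}2\int_J|v|^2+\frac{C\lambda r_j^2}{k_d}\le\frac{k_d}2\int_J|v|^2+\frac{C\lambda r_jR_j}{\Gamma}.$$

Since $r_j\ge c\Gamma R_j$, it follows for large $\Gamma_*$ that

$$W(j+1)-W(j)\le-\lambda r_jR_j\left(c-\frac C\Gamma\right)+C\lambda R_j^2\le-2\lambda R_j^2 . \tag{30}$$

*Step 5: induction.* We show that $j<t_*$ and $W(j)\le R_j^2$ for every integer $j\ge0$. This holds for $j=0$. Assume it for $j$.

By (25), $W\le(1+C/\Gamma)R_j^2$ on $[j,\min\{j+1,t_*\}]$. For large $\Gamma_*$ this is strictly less than $(\bar E/E_1)e^{-2\lambda}R_j^2$. Hence $t_*>j+1$.

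Suppose that $W(j+1)>R_{j+1}^2$. Then (25) gives

$$W\ge(e^{-2\lambda}-C/\Gamma)R_j^2\ge R_j^2/4$$

throughout $[j,j+1]$. Thus (30) applies, and $W(j+1)\le(1-2\lambda)R_j^2\le R_{j+1}^2$. This contradiction completes the induction.

Therefore $t_*=\infty$, and (19) follows from (23). All closed-loop states are bounded. By (2), (5) and (14), so are their derivatives. Hence $u$ is bounded and Lipschitz. ∎

The proof uses the initial conditions only through $W(0)\le E_1$ and $\operatorname{dist}(\xi(0),\mathcal C)\le\delta$. It does not use the phase of $\sigma$. With $r\equiv\Gamma$, estimate (19) therefore starts afresh after any impulsive gust that leaves $W\le E_1$.

Large gains are not essential to the mechanism. For a known crane, we can keep the law of Ambrosino and Garone (2021) and add a sinusoid:

$$u=\nabla H(x)-K_p(x-x_d)-K_dv+A\sin\omega t,\qquad \dot A_i=r(t)-\mu v_i\sin\omega t . \tag{31}$$

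Put

$$V_0=E+\tfrac12(x-x_d)^TK_p(x-x_d),\qquad W_0=V_0+\frac{|a|^2}{2\mu}.$$

**Theorem 4.3.** *Consider a known crane with any target $x_d\in\mathcal X$, with $b=0$, and with unknown constant levels $F_i\in[0,L]$. Let $\mu>0$, and let $K_p>0$ and $K_d>L_vI$ be diagonal. Suppose that $\{V_0\le\bar E\}$ is compact, and let $0<E_0<\bar E$.*

*There is $\omega_0$ such that, for each $\omega\ge\omega_0$, there is $r_0>0$ with the following property. If $r$ is continuous and*

$$0<r\le r_0,\qquad r(t)\to0,\qquad \int_0^\infty r=\infty ,$$

*then every maximal solution of (2), (5), (31) with $W_0(0)\le E_0$ satisfies (8), and $A\to F$.*

*Proof.* The calculation leading to (15) now gives

$$\dot W_0\le-c|v|^2+\frac r\mu\sum_ia_i . \tag{32}$$

In this proof, $\tau=h-K_p(x-x_d)$.

We use a standard finiteness theorem (Gabrielov, 1968; van den Dries, 1986). Let $\Phi(t,w)$ be real analytic near $[0,1]\times S$, with $S$ compact. Then there is an integer $Z$ such that, for each $w\in S$, the function $\Phi(\cdot,w)$ either vanishes identically or has at most $Z$ zeros in $[0,1]$. We apply this to the components of $\tau$ along the locked motions in $\{V_0\le\bar E\}$, and take $\omega_0>2\pi(Z+1)$.

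*Claim.* For every $\varepsilon>0$ there is $\eta>0$ such that, on any unit interval,

$$\varepsilon\le\max W_0\le\bar E,\quad r\le\eta,\quad \int|v|^2\le\eta\quad\Longrightarrow\quad \sum_ia_i\le-\eta\ \text{ throughout}.$$

Suppose not, and take counterexamples with $\eta\to0$. They are uniformly bounded and uniformly Lipschitz. After shifting time, a subsequence converges uniformly, together with the levels and the phase $\phi$ of the sinusoid. The limit is a locked motion with constant $A$, with $W_0\ge\varepsilon$, and with $\sum_i a_i\ge0$. Integrating the joint equations over arbitrary subintervals and passing to the limit gives

$$|\tau_i(t)+A_i\sin(\omega t+\phi)|\le F_i\qquad(0\le t\le1).$$

If $\tau_i\equiv0$, this gives $a_i\le0$. Otherwise $\tau_i$ has a strict constant sign on an interval longer than $2\pi/\omega$. At a point of that interval where the sine equals this sign, we get $a_i\le-|\tau_i|<0$.

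Since $\sum_i a_i\ge0$, it follows that $a=0$ and $\tau\equiv0$. The argument of Proposition 3.1 gives $y=0$, and then $x=x_d$. Thus $W_0=0$, a contradiction. This proves the claim.

Now consider a unit interval with $\varepsilon\le\max W_0\le\bar E$. If $r$ is below a small number $r_\varepsilon$ on it, then $W_0$ falls across it by at least $(\eta/\mu)\int r$. When $\int|v|^2\le\eta$, this follows from the claim and (32). Otherwise (32) gives a fall of at least $c\eta-C\int r$, which is enough for small $r_\varepsilon$. In all cases, $\dot W_0\le Cr$ while $W_0\le\bar E$.

Choose $r_0\le r_{E_0}$ with $Cr_0<\bar E-E_0$. By induction, $W_0(j)\le E_0$ at all integer times and $W_0<\bar E$ throughout. The solution is therefore global.

Fix $\varepsilon>0$. Eventually $r\le r_\varepsilon$. Since $\int r=\infty$, some later interval $[j,j+1]$ has $\max W_0<\varepsilon$. From then on, $W_0\le\varepsilon$ at all integer times. As $\dot W_0\le Cr\to0$, we conclude that $W_0\to0$. ∎

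## 5. Examples

*Example 1: the residual swing under PD control.* Take the crane and target of Ambrosino and Garone (2021):

- $m=100$ kg, $m_b=300$ kg and $m_j=250$ kg;
- $l_b=2$ m and $l_j=2.3$ m;
- $\beta_d=30^\circ$, $\gamma_d=22^\circ$ and $d_d=2$ m.

A conical swing of half-angle $\vartheta$ has $N=mg/\cos\vartheta$. By (9), the largest forces that it exerts on the four joints are

$$mg\rho\tan\vartheta,\qquad mgl_b\sin\beta_d\tan\vartheta,\qquad mgl_j\sin\gamma_d\tan\vartheta,\qquad mg(\sec\vartheta-1).$$

For $\vartheta=3^\circ$ these are below $199$ N m, $52$ N m, $45$ N m and $1.4$ N. The last three are less than one percent of the static loads on those joints. With symmetric breakaway levels of this size, PD control with gravity compensation can leave the payload on a circle of diameter $21$ cm forever, whatever the gains.

Theorem 4.1 applies to this crane and target. More generally, let $\mathcal C$ be the segment from any initial joint position in $\mathcal X$ to the target. By Proposition 3.1, any initial energy below $mg\min\{d(0),d_d\}$ is then allowed.

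*Example 2: robots with elastic joints.* Let $x$ be the motor angles and $q_l$ the link angles of a revolute robot with undamped links. Take the Lagrangian

$$\tfrac12\dot q_l^TM_l(q_l)\dot q_l+\tfrac12v^TJ_mv-U_g(q_l)-\tfrac12(q_l-x)^TK(q_l-x).$$

Assume that the smallest eigenvalue of $K$ exceeds $\sup\|\nabla^2U_g\|$. For each $x$, the potential is then strongly convex in $q_l$. Let $\bar q_l(x)$ be its minimiser and $H(x)$ its minimum, and put $\theta=q_l-\bar q_l(x)$.

Here $\nabla H=\nabla U_g(\bar q_l)$ is bounded and has a bounded derivative, and $h=K\theta$. If $h$ is constant along a locked motion, then $q_l$ is an equilibrium, so $\theta=0$. The same argument applies to the linearisation. Assumptions 1 and 2 thus hold for every $\mathcal C$ and $\bar E$.

Theorem 4.1(i) therefore gives semiglobal exponential regulation from motor measurements alone, with motor friction as in Assumption 3. For a rigid revolute robot there is no $\theta$, Assumption 2 is void, and the same conclusion holds.

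## 6. Conclusion

Dry friction defeats PD swing damping, but it does not make a swing sensor necessary. Under Assumptions 1–3, a PID loop with one adaptive dither amplitude per joint regulates the nonlinear crane exponentially. Its inputs are bounded and Lipschitz, and it uses only bounds on the plant and the friction. The result is uniform convergence from a set of initial states. The target is not a closed-loop equilibrium, and Theorem 3.2 shows that this cannot be avoided.

The guaranteed rate $\omega^{-2}$ is slow, and the gain thresholds come partly from compactness and have not been computed. We assumed exact joint measurements and ideal actuators. The friction model excludes internal states and a jump between the static and the sliding level. No simulations or experiments are reported, and practical tuning remains to be studied.
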